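# Normalized Cuts on Regular Grids with Two Edge Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—The known proof that normalized cut is NP-complete on regular grids needs missing edges and exponentially large weights. We show that on the $n\times n\times n$ nearest-neighbor grid, any two distinct fixed positive weights suffice for NP-hardness, however close they are. Unless P = NP, these instances also admit no fully polynomial approximation scheme. On planar grids, we prove NP-completeness for weights arbitrarily close to one, provided they are given in binary with unbounded precision. We also show that the first result needs its third dimension, unless P = NP. For two-dimensional images with a fixed neighborhood radius and a fixed finite set of rational weights, positive between adjacent pixels, the minimum normalized cut can be found in polynomial time, although the graph need not be planar.

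**Index Terms**—Normalized cut, grid graphs, NP-completeness, image segmentation.

## 1 Introduction

Some thirty years ago, Shi and Malik introduced the normalized cut as a criterion for image segmentation. They minimized it approximately, by means of eigenvectors, and supported this choice with a theorem of Papadimitriou: exact minimization is NP-complete on regular grids [15, Proposition 1].

The instances in that proof look little like images. Many grid edges have weight zero, and others encode exponentially large integers. On a planar grid, long numbers are unavoidable, since the problem there has a pseudopolynomial algorithm [13], [1]. In a digital image, by contrast, adjacent pixels are always joined by a positive weight, and fixing the parameters leaves only finitely many possible weights. The hardness results with small weights that we know of concern graphs whose structure the reduction is free to choose. This leaves two questions:

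1. Is the problem hard when the grid is complete and its weights come from a fixed finite set?
2. If so, how many weights, how much contrast, and how many dimensions are needed?

In this paper, we show that two weights, any contrast, and three dimensions are enough, while the two-dimensional problem is polynomial.

The main difficulty is low contrast. When the weights are nearly equal, a good cut is nearly a surface of least area. Such a surface tends to shed the handles that a reduction needs in order to let two signals cross. We shape the surface into a checkerboard of plateaus and valleys. Signals running along its walls can then pass one another at the corners.

Section 2 states the results and shows how a flow can identify all nearly optimal partitions. Section 3 constructs the hard grids, and Section 4 gives the algorithm. Sections 5 and 6 discuss the origin of our tools and related results. Section 7 concludes. The Appendix completes the proof of the main proposition.

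## 2 Segmentation as Grid Partitioning

Let $G=(V,E)$ be a graph without loops, with edge weights $w$. Write $vol(A)=assoc(A,V)=\sum_{u\in A,v\in V}w(u,v)$ and $U=vol(V)$. For a partition of $V$ into nonempty sets $A,B$, let $cut(A,B)$ be the total weight between them, and let $\delta=vol(A)-vol(B)$. Then

$$Ncut(A,B)=\frac{cut(A,B)}{vol(A)}+\frac{cut(A,B)}{vol(B)}=\frac{4U\,cut(A,B)}{U^2-\delta^2}.\tag{1}$$

The problem NCUT asks whether some partition has $Ncut$ at most a given rational number. A *grid* consists of all lattice points in a box, with an edge between every two points at distance one.

**Proposition 1.** *Fix real numbers $0<a<b$. On the $n\times n\times n$ grid with weights in $\{a,b\}$, it is NP-hard to find a minimum normalized cut, or even one within a factor $1+n^{-5}$ of the minimum. If $a,b$ are rational, NCUT on these grids is NP-complete.*

**Proposition 2.** *Fix a rational $b>1$. NCUT is NP-complete on $n\times(n+1)$ grids whose weights are rationals in $[1,b]$, written in binary.*

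**Proposition 3.** *Fix integers $r,\kappa\ge1$. Let $V$ be a rectangle of $N\ge2$ pixels. Suppose that all weights lie in $[0,\kappa]$, that grid edges have weight at least 1, and that $w(u,v)=0$ whenever a coordinate of $u$ and $v$ differs by more than $r$.*

*If the weights take a bounded number of values, a minimum normalized cut can be found with $N^{O(1)}$ arithmetic operations and comparisons, hence in polynomial time for rational weights. For rational weights with any number of values, there is a fully polynomial approximation scheme.*

Proposition 1 is our main result, and Proposition 2 strengthens Papadimitriou's theorem in its original planar setting. Scaling the weights does not change $Ncut$, so from now on $a=1$. We put

$$\eta=\min(1,b-1)/100.$$

### 2.1 Certifying the Optimal Partition

Fix $d\in\{2,3\}$ and an integer $H\ge0$. Consider the grid $\{1,\dots,n\}^{d-1}\times\{-h,\dots,h\}$, where $h=\lfloor n/2\rfloor$. We regard the last coordinate $z$ as vertical. A *layer* is the set of nodes with a given $z$, and the *slab* is the set with $|z|\le H$. Assume that all weights lie in $[1,b]$, and that every edge with no end in the slab has weight $b$.

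A *flow* is a function on ordered pairs of neighbors with $g(u,v)=-g(v,u)$. Its *divergence* at $u$ is $\sum_v g(u,v)$. We call $g$ a *certificate* if:

1. $|g|\le w$ on every edge.
2. The divergence is zero wherever $|z|<h$.
3. Among edges with no end in the slab, the horizontal ones carry no flow, and the vertical ones carry an upward flow in $[0,1+\eta]$.

Let $C\le(1+\eta)n^{d-1}$ be the total flow out of the bottom layer. Define

$$slack(A)=\sum_{u\in A,\,v\in B}\big(w(u,v)-g(u,v)\big),$$

a sum of nonnegative terms. Let $loss(A)$ be the flow leaving the bottom nodes in $B$, plus the flow entering the top nodes in $A$. Summing the divergence over $A$ gives

$$cut(A,B)=C+slack(A)-loss(A).\tag{2}$$

**Lemma 1.** *Let $g$ be a certificate, let $n$ be sufficiently large in terms of $b$ and $H$, and suppose that $Ncut(A,B)\le(1+1/n)\,4C/U$. After possibly exchanging $A$ and $B$, the set $A$ contains at least $3/4$ of each layer below the slab and at most $1/4$ of each layer above it, and*

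$$cut(A,B)\ge C+slack(A)/4.$$

**Proof.** Let $f_z$ be the fraction of layer $z$ in $A$, and let $s$ be the mean of the $f_z$. We use four further quantities:

- $p$ is four times the variance of the $f_z$.
- $q$ is the mean of $4f_z(1-f_z)$.
- $\Delta=\max f_z-\min f_z$.
- $\tau=\sum|f_{z+1}-f_z|$, summed over consecutive layers that are both outside the slab.

Then $p+q=4s(1-s)>0$ and $p\le\sqrt p\le\Delta\le1$.

Layer $z$ contains at least $4f_z(1-f_z)n^{d-2}$ cut edges. For $d=2$ this is immediate. For $d=3$, use the Efron–Stein inequality [7]: the variance of a function on a square array is at most the mean variance of its rows plus the mean variance of its columns. Apply it to the indicator of $A$. A row or column has variance at most $1/4$, and has variance zero unless it contains a cut edge.

Between layers $z$ and $z+1$ there are at least $|f_{z+1}-f_z|n^{d-1}$ cut edges. Count all the vertical cut edges, and the horizontal ones outside the slab. Each of the $2H+1$ omitted terms $4f_z(1-f_z)$ is at most $q+4\Delta$, so

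$$cut(A,B)\ge(1-O(1/n))\,n^{d-1}\big(\Delta+(b-1)\tau+bq\big).$$

Every node has volume at most $2db$, with equality for all but an $O(1/n)$ fraction of the nodes. Thus $vol(A)\le(1+O(1/n))sU$ and $vol(B)\le(1+O(1/n))(1-s)U$, which gives

$$Ncut(A,B)\ge(1-O(1/n))\frac{4\,cut(A,B)}{(p+q)U}.$$

For large $n$, the hypothesis now implies

$$\Delta+(b-1)\tau+bq\le(1+2\eta)(p+q).$$

Since $b>1+2\eta$, we obtain $p>0$ and $\Delta+(b-1)\tau\le(1+2\eta)p$. It follows that $\tau\le2\eta/(b-1)\le0.02$ and $\sqrt p\ge1/(1+2\eta)\ge0.98$.

Omitting the slab changes the variance by $O(1/n)$. Hence two layers outside the slab have fractions differing by at least $0.97$. As $\tau\le0.02$, they lie on opposite sides of the slab. After an exchange of $A$ and $B$ if needed, $f_z\ge0.95$ below the slab and $f_z\le0.05$ above it.

By (2), it remains to show that $loss(A)\le\frac34\,slack(A)$. Consider a bottom node in $B$ and the part of its vertical line below the slab. This part carries a constant flow $g_0\le b$. If it meets $A$, it contains an edge with upper end in $A$ and lower end in $B$. That edge has slack $b+g_0\ge2g_0$, and we charge the loss $g_0$ to it.

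Suppose that $\gamma n^{d-1}$ of these parts miss $A$. Their total loss is at most $b\gamma n^{d-1}$. Every layer below the slab has $f_z\ge3/4$ and $1-f_z\ge\gamma$, so it contains at least $3\gamma n^{d-2}$ horizontal cut edges, each of slack $b$. There are at least $4n/9$ such layers, giving slack at least $\frac43b\gamma n^{d-1}$.

The loss at the top is charged in the same way to edges above the slab. □

## 3 The Reduction

Both hardness proofs take the following steps:

1. Divide the grid into connected *classes*. A class $S$ contains everything below the slab, and a class $T$ contains everything above it. The remaining classes are called *movable*.
2. Give weight $b$ to the edges inside classes, and smaller weights to the edges between classes.
3. Find a certificate with $|g|\le1+\eta$ inside classes and $|g|=w$ between classes, directed out of $S$ and into $T$.
4. Encode a hard problem in the volumes of the movable classes and the contacts between them.

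Call $A$ *admissible* if it is a union of classes, contains $S$ but not $T$, and no edge carries positive flow from $B$ to $A$. An admissible set has no slack and no loss. Therefore

$$cut(A,B)=C,\qquad Ncut(A,B)=\frac{4UC}{U^2-\delta^2}.\tag{3}$$

Suppose instead that $A$ satisfies the conclusion of Lemma 1 but is not admissible. If it splits a class, its slack is at least $b-1-\eta$. Otherwise it contains $S$ and avoids $T$, so some saturated edge runs from $B$ to $A$, and the slack is at least 2. Consequently, there is a constant $c=c(b)>0$ such that, for large $n$,

$$Ncut(A,B)\ge\frac{4C}{U}\Big(1+\min\Big\{\frac1n,\frac cC\Big\}\Big)\tag{4}$$

whenever neither $A$ nor $B$ is admissible.

### 3.1 Example: Planar Grids

The planar case shows these steps in their simplest form.

**Proof of Proposition 2.** Membership in NP is clear. We reduce from PARTITION [9]. After padding with zeros, the question is whether nonnegative integers $x_1,\dots,x_m$, with $m$ even, can be split into two parts with equal cardinality and equal sum. We may assume that $m$ is large.

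Take $d=2$, $H=0$, $L=\lceil4/\eta\rceil$, and $n=(m+2)L+m$. The row $z=0$ consists of $m+2$ runs of $L$ nodes, assigned alternately to $S$ and $T$, and of $m$ single nodes. For $i\le m$, the single node $v_i$ lies between runs $i$ and $i+1$ and forms a movable class. The last two runs touch.

Put $\rho=\eta/(1+\sum x_i)$. The two horizontal edges at $v_i$ get weight $1+\rho x_i$. All other edges between classes get weight 1.

Send one unit of flow up every vertical edge. Saturate each horizontal edge between classes, from the $S$ side toward the $T$ side. Interpolate linearly along each run, using the value zero beyond the ends of the row. The divergence is zero at each $v_i$, and at most $4/L\le\eta$ in absolute value elsewhere in the row. Cancel it along the vertical path to the bottom for a node of $S$, and to the top for a node of $T$. This gives the certificate of Step 3.

The admissible sets are $S\cup\{v_i:i\in I\}$, with $I$ arbitrary. The classes $S$ and $T$ have equally many nodes of each degree and the same multiset of boundary weights, so $vol(S)=vol(T)$. Since $vol(v_i)=4+2\rho x_i$,

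$$\delta=4(2|I|-m)+2\rho\Big(\sum_{i\in I}x_i-\sum_{i\notin I}x_i\Big).$$

The second term has absolute value less than 1, so $\delta=0$ exactly when both terms vanish. By (3) and (4), a partition with $Ncut\le4C/U$ exists exactly when the PARTITION instance has a solution. □

### 3.2 Crossing Wires in Three Dimensions

With only two weights, we can no longer store numbers in the edges. We instead build long movable classes that either touch or pass each other, as we choose.

Let $M$ be a large constant, $L=M^2$, and $H=2M$. Let $m$ be odd and $n=(m+1)L-1$. Then $n$ is odd, so the grid of Section 2.1 with $d=3$ is a cube.

Call the horizontal coordinate values $L,2L,\dots,mL$ *special*. The other values form $m+1$ runs of length $L-1$. Define

$$\chi(t,\zeta)=\begin{cases}(-1)^{\lfloor t/L\rfloor}&\text{if $t$ is not special,}\\(-1)^i\operatorname{sign}(\zeta)&\text{if }t=iL,\end{cases}$$

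where $\operatorname{sign}(0)=0$. A special value thus takes the sign of the run on its right when $\zeta>0$, and of the run on its left when $\zeta<0$.

For a slab node $(x,y,z)$, put

$$X=\chi(x,z-M),\qquad Y=\chi(y,z+M).$$

Assign the node to $S$ if $XY=1$, and to $T$ if $XY=-1$. This forms the checkerboard. The nodes with $XY=0$ form $2m$ straight lines:

- *Row wire* $j$ consists of the nodes $(x,jL,-M)$.
- *Column wire* $i$ consists of the nodes $(iL,y,M)$.

No two wires touch. Each wire node has one vertical neighbor in $S$ and one in $T$.

At any crossing $(i,j)$ we may install a *post*. This reassigns the slab nodes $(iL,jL,z)$: those with $z\le0$ join row wire $j$, and those with $z>0$ join column wire $i$. The two wires then touch along the middle edge of the post.

The movable classes are obtained by grouping the wires, with their halves of posts, into connected sets. Every edge between different classes gets weight 1.

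**Lemma 2.** *If $M$ is sufficiently large in terms of $b$, then for every choice of posts and grouping, $S$ and $T$ are connected and a certificate as in Step 3 exists. The only edges between distinct movable classes are middle edges of posts, and they carry flow from the row wire to the column wire.*

**Proof.** We first define a flow with $|g|\le1$ that has the required values between classes. We then repair its divergence.

*Horizontal edges.* Let $\varphi$ be the piecewise linear function on $[0,n]$ determined by

$$\varphi(0)=\varphi(n)=0,\qquad\varphi(iL-1)=\varphi(iL)=(-1)^{i-1}\quad(1\le i\le m).$$

From a slab node $(x,y,z)$, send $Y\varphi(x)$ to $(x+1,y,z)$ and $X\varphi(y)$ to $(x,y+1,z)$. Horizontal edges outside the slab carry nothing.

Consider a line of the slab in the $x$ direction. If $Y=0$, it is a row wire, lies in one class, and carries no flow. Otherwise, its edges between classes are all incident with nodes of special $x$. Through each such node, one unit passes from its neighbor in $S$ to its neighbor in $T$. These are the required values, whatever the class of the node itself. Lines in the $y$ direction behave in the same way.

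The horizontal divergence is

$$Y\big(\varphi(x)-\varphi(x-1)\big)+X\big(\varphi(y)-\varphi(y-1)\big)=O(1/L).$$

It vanishes on a row wire, because $Y=0$ and $y$ is special. It likewise vanishes on a column wire. It vanishes on a post because both coordinates are special.

*Vertical edges.* Send one unit upward along every vertical line that has no special coordinate or contains a post. A line of the first kind passes once from $S$ to $T$. A line of the second kind passes through $S$, a row wire, a column wire, and $T$, in that order.

On any other vertical line, the class can change only at a wire node or on entering or leaving the slab. Send one unit upward on every edge with an end outside the slab. If such an edge joins two classes, its lower end is in $S$ and its upper end is in $T$. Through each wire node, send one unit from its vertical neighbor in $S$ to its vertical neighbor in $T$. This unit may travel downward. Interpolate linearly on the remaining edges. Each interpolation takes at least $M$ steps, so the vertical divergence in the slab is at most $2/M$ in absolute value. It is zero on wires and posts.

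*Repair.* Apart from the top and bottom layers, divergence remains only at slab nodes of $S\cup T$. It is $O(1/M)$ at nodes with a special coordinate and $O(1/L)$ at the others. We move it along edges inside $S$ or inside $T$, in three stages:

1. A node with two special coordinates has a neighbor in the $x$ direction in its own class. Move its divergence to that neighbor.
2. A node with one special coordinate is adjacent, in the direction of that coordinate, to a run of $L-1$ nodes of its own class. None of them has a special coordinate. Spread its divergence evenly along that run.
3. Each node with no special coordinate has received at most four shares, so its divergence is still $O(1/L)$. Move it straight to the bottom if the node is in $S$, and straight to the top if it is in $T$. This path stays within the class.

In the first two stages, each edge is used at most twice and changes by $O(1/M)$. In the third, an edge changes by at most $(4M+1)\cdot O(1/L)=O(1/M)$. The implied constants are absolute, so we can choose $M$ to make every change at most $\eta$. No edge between classes changes, and the result is the required certificate.

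The same paths join every slab node of $S$ to the bottom and every slab node of $T$ to the top. Hence both classes are connected. □

We can therefore impose any implications we wish between movable classes. The Appendix uses this to prove Proposition 1.

## 4 The Algorithm for Still Images

We now prove Proposition 3. The idea is that an optimal boundary cannot be dense in any rectangle, so the image can be divided recursively along bands that the boundary rarely meets.

Let the image have sides $n_1\ge n_2$, and put $D=\kappa(2r+1)^2$. Every pixel has volume between 1 and $D$. Let $(A,B)$ be an optimal partition, with value $\lambda$. Halving the long side cuts weight at most $Drn_2$ and leaves at least $n_1n_2/3$ pixels in each part. Hence $\lambda\le6Dr/n_1$.

Write $cut(W)$ for $cut(W,V-W)$. Every set $W$, including $\emptyset$ and $V$, satisfies

$$cut(W)\ge\lambda\,vol(W)\big(U-vol(W)\big)/U,$$

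with equality for $A$. Let $Q$ be a rectangle with longer side $\ell$, and let $e(Q)$ count the grid edges inside $Q$ that are cut by $(A,B)$. The function $x(U-x)/U$ is 1-Lipschitz on $[0,U]$, so

$$cut(A)-\lambda\,vol(Q)\le cut(A\cup Q)\le cut(A)-e(Q)+cut(Q).$$

Since $cut(Q)\le4Dr\ell$ and $vol(Q)\le D\ell n_1$, we get

$$e(Q)\le10D^2r\ell.\tag{5}$$

If $\ell\ge2r$, then $Q$ contains at least $\ell/(4r)$ disjoint bands of width $2r$ perpendicular to its longer side. By (5), one of them contains at most $K=40D^2r^2$ cut grid edges.

For each side of $Q$ not on the image border, define its *strip* to be the pixels of $Q$ in the $r$ rows or columns nearest that side. The *frame* of $Q$ is the union of its strips. Every edge of positive weight leaving $Q$ starts in the frame.

Call $W\subseteq Q$ *simple* if it cuts at most $K$ grid edges inside each strip. The *record* of $W$ consists of its intersection with the frame, its volume in the whole graph, and the weight it cuts inside $Q$. We compute a table of records for each rectangle, in order of size, keeping one witness set per record:

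1. If both sides of $Q$ are less than $2r$, store the records of all simple subsets.
2. Otherwise, try every straight split of $Q$ into rectangles $Q_1,Q_2$, each at least $r$ wide in the direction being divided. For every pair of stored records, form the union of their witnesses. Store its record if the union is simple.
3. For $Q=V$, return a witness of least $Ncut$ among those with volume strictly between 0 and $U$.

In Step 2, the frames of $Q_1$ and $Q_2$ cover the frame of $Q$ and the ends of all edges between $Q_1$ and $Q_2$. The record of the union therefore depends only on the two records.

We claim that the record of $A\cap Q$ is stored whenever $A\cap Q$ is simple. This is clear for the rectangles of Step 1. For a larger rectangle, split along the middle of the band found above. Each strip of $Q_1$ or $Q_2$ lies in that band or in a strip of $Q$. Thus $A\cap Q_1$ and $A\cap Q_2$ are simple, and the claim follows by induction. As $V$ has no strips, the algorithm returns an optimal partition.

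### 4.1 Computation Time

A strip is connected, so a subset of it is determined by its cut grid edges and the status of one pixel. Each of the at most $N^2$ rectangles therefore has $N^{O(K)}$ frame patterns. When the weights take a bounded number of values, a volume or cut weight is determined by how often each value occurs, which leaves $N^{O(1)}$ possibilities. This proves the exact part of Proposition 3.

For arbitrary rational weights and $0<\epsilon<1$, round each weight up to a multiple of $\epsilon/(N(2r+1)^2)$. Every nontrivial cut weight and volume is at least 1 and grows by at most $\epsilon$. After rounding, these quantities take polynomially many values in $N/\epsilon$. The algorithm, with $\kappa+1$ in place of $\kappa$, then returns a $(1+\epsilon)^2$-approximation in time polynomial in the input size and $1/\epsilon$. This completes the proof. □

The exponent is very large for realistic $r$ and $\kappa$, so the algorithm is not a practical substitute for the spectral method.

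### 4.2 Weights Derived from Images

In [15], pixels $u,v$ at distance less than $r$, with feature vectors $F(u),F(v)$, receive the weight

$$w(u,v)=e^{-\|F(u)-F(v)\|^2/\sigma_I^2}\;e^{-\|u-v\|^2/\sigma_X^2}.\tag{6}$$

For fixed parameters and a fixed finite palette, still images satisfy the hypotheses of Proposition 3 after scaling.

The hard cubes also arise from (6), applied to voxels with $1<r\le\sqrt2$. In the Appendix, the contact graph of the movable classes is bipartite. Take four equidistant colors, and use one for $S$, one for $T$, and one for each side of this bipartition. Then (6) gives one weight inside classes and one smaller weight between classes. For this radius, minimizing $Ncut$ on four-color volume images is therefore NP-hard for every fixed $\sigma_I$ and $\sigma_X$.

## 5 Relationship to Flows and Minimal Surfaces

Several of our tools are classical. Picard and Queyranne [14] described the minimum cuts of a network as the closed sets of a graph derived from a maximum flow. Our admissible sets are an instance of their description. The hardness of choosing a most balanced minimum cut in a general network is known; see Bonsma [3]. The encoding of cliques as closed sets of a prescribed size is the standard one for the partially ordered knapsack problem [8], and the two padding items in the Appendix follow Karp's reduction to PARTITION [9]. From Papadimitriou's proof [15] we take the idea of holding the cut weight constant so that balance alone decides.

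What we add is a realization of arbitrary implications in a complete grid with two arbitrarily close weights (Lemma 2), together with a proof that no other partition can compete (Lemma 1).

A certificate is a discrete calibration, and (5) is a discrete form of the density bound for almost minimal boundaries [10]. Dynamic programming over rectangles with few boundary crossings goes back to Arora [2] and Mitchell [11], who used it for approximation. Here the optimum itself has few crossings, which makes the method exact.

## 6 Relationship to Other Complexity Results

On general unweighted graphs, conductance [16] and uniform sparsest cut [4] are NP-complete. Daneshgar and Javadi [5] prove hardness of normalized cut variants on weighted trees and graphs of treewidth two. Díaz and Mertzios [6] prove that minimum bisection is NP-hard on unit disk graphs. In all these reductions the graph is part of the construction. In Proposition 1 the graph depends only on $n$, and the instance is one bit per edge.

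A recent preprint [12] reports that uniform sparsest cut on general graphs is NP-hard to approximate within any constant factor. We do not use it. Our factor is much smaller, but that statement cannot hold for our class unless P = NP. The edge counts in Lemma 1 show that halving the cube by a plane is already within a factor $(b/a)^2+o(1)$ of the optimum.

On the algorithmic side, the closest work is the pseudopolynomial algorithm of Park and Phillips [13] for planar graphs, accelerated by Abboud, Cohen-Addad, and Klein [1]. Taking volumes as node weights, it solves normalized cut on the four-neighbor grid without any lower bound on the weights. It relies on planar duality, which is lost once diagonal neighbors are included. Proposition 3 allows any fixed radius, at the price of bounded contrast.

## 7 Conclusion

The hardness of normalized cut on grids does not depend on large numbers, missing edges, or high contrast. On the cubic nearest-neighbor grid, any two distinct positive weights make it NP-hard. With one weight there is only one graph of each size, and in two dimensions every fixed finite set of positive rational weights gives a polynomial problem, for every fixed radius. We have not settled the three-dimensional problem for the weights (6) with radius greater than $\sqrt2$.

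## Appendix: Hardness Proof for Two Weights

**Proof of Proposition 1.** We reduce from CLIQUE [9]:

- Given a graph with $\nu$ vertices and $\mu$ edges, does it contain a clique on $k$ vertices?

We may assume that the graph is large, that $k\le\nu$, and that $\binom k2\le\mu$.

*Items.* Create an item of size $\mu+1$ for each vertex and an item of size $\mu+2$ for each edge. Draw an arc from each vertex to each incident edge. Let $R$ be the total size, and put

$$t=(\mu+1)k+(\mu+2)\tbinom k2\le R.$$

Add two padding items of sizes $2R-t$ and $R+t$, with an arc from the first to the second. The total size is now $4R$. No item is both a head and a tail, so the arcs form a bipartite graph. A set of items is *closed* if, whenever it contains the head of an arc, it also contains the tail.

A set of size $2R$ contains exactly one padding item. If the set is closed, this must be the first one, and its other items have total size $t$. A collection of $i$ vertices and $j$ edges has size $(\mu+1)(i+j)+j$, which determines $i$ and $j$ because $j\le\mu$. Hence a closed set of size $2R$ exists exactly when some $k$ vertices span $\binom k2$ edges, that is, form a clique.

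*The grid.* Fix $M$ as in Lemma 2, and let $\Lambda$ be an integer constant chosen below. Use the grid of Section 3.2 with $m=4R\Lambda+1$. Its size is polynomial in the input.

An item of size $s$ receives $\Lambda s$ row wires and $\Lambda s$ column wires. One arbitrary item also receives the remaining wire of each kind. Connect the wires of an item into one class by posts where its first row wire crosses its column wires, and where its first column wire crosses its row wires. For each arc, put one post where a row wire of the tail crosses a column wire of the head. There are at most $3m$ posts.

By Lemma 2, the admissible sets are exactly the sets $A_I$ formed by $S$ and the classes of a closed set $I$ of items.

*Volumes.* In the following estimates, implied constants depend on $b$ and $M$ but not on $\Lambda$. The posts contain $O(n)$ nodes in all. A wire node that is neither an end of the wire nor in a post has two edges of weight $b$ and four of weight 1. Thus the classes of any set $I$ have total volume

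$$(4b+8)\Lambda n\,size(I)+O(n).$$

Next we compare $S$ and $T$. Before the posts are installed, their node counts in a slab layer differ by $(\sum_xX)(\sum_yY)$. Each factor has absolute value at most 1, because the $m+1$ runs cancel and the special values alternate in sign or are all zero. The regions above and below the slab are mirror images, and all but $O(n)$ slab nodes have degree six. Hence the sums of the unweighted degrees over $S$ and over $T$ differ by $O(n)$.

Both $S$ and $V-T$ are admissible, so by (3) exactly $C$ edges of weight 1 are incident with each of $S$ and $T$. Their other edges have weight $b$. Therefore $vol(S)-vol(T)=O(n)$.

We can now fix $\Lambda$ so large that the imbalance $\delta_I$ of every $A_I$ satisfies

$$\big|\,\delta_I-(8b+16)\Lambda n\,(size(I)-2R)\,\big|\le\Lambda n.\tag{7}$$

*The threshold.* Since $C=\Theta(n^2)$ and $U=\Theta(n^3)$, the number

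$$\theta=\frac{4UC}{U^2-\Lambda^2n^2}$$

equals $(1+\Theta(n^{-4}))\,4C/U$. Every partition falls into one of three cases:

1. One side is $A_I$ with $size(I)=2R$. By (7), $|\delta_I|\le\Lambda n$, and (3) gives $Ncut\le\theta$.
2. One side is $A_I$ with $size(I)\ne2R$. By (7), $|\delta_I|\ge2\Lambda n$, and (3) gives $Ncut\ge(1+\Omega(n^{-4}))\theta$.
3. Neither side is admissible. Then (4) gives $Ncut\ge(1+\Omega(n^{-2}))\theta$.

A partition of the first kind exists exactly when the graph has a $k$-clique. If it exists, then for large $n$ every partition within a factor $1+n^{-5}$ of the optimum is of this kind, and the clique can be read from it. The construction depends on $b$ only through the integers $M$ and $\Lambda$, so this proves NP-hardness for every fixed real $b>1$.

For rational $b$, the numbers $C=cut(S,V-S)$, $U$, and $\theta$ are rational and computable in polynomial time. Since NCUT belongs to NP, it is NP-complete on these grids. □
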